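# A Short Proof of Linear Convergence for Iterative Discretization in Superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract—**Flinth and Weiss proposed to solve total variation regularized problems over the measures on $[0,1]^d$ by adaptively refining a dyadic grid. They stated an eventual linear convergence rate for a convex data fidelity term with Lipschitz gradient, $\mathcal C^2$ measurement functions and a non-degenerate dual certificate. We prove their theorem using three elementary estimates and one count of dyadic cells. The argument applies from the first iteration, so it needs no preliminary convergence theorem, and its constants are explicit.

## I. Superresolution and Adaptive Grids

Suppose that a few point sources in $\Omega=[0,1]^d$ are observed through an instrument which returns only $m$ numbers. We model the sources by a measure $\mu\in\mathcal M(\Omega)$ and the instrument by $A\mu=(\int_\Omega a_j\,d\mu)_{j=1}^m$, with continuous $a_j$. A standard way to recover the sources [4], [5], [6] is to choose a convex data fidelity term $f$ and solve

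$$\min_{\mu\in\mathcal M(\Omega)}\ \|\mu\|_{\mathcal M}+f(A\mu),\tag{$\mathcal P$}$$

where $\|\cdot\|_{\mathcal M}$ is the total variation norm. With $A^*q=\sum_j q(j)a_j$, the dual problem is the semi-infinite program

$$\sup_{q\in\mathbb R^m,\ \|A^*q\|_\infty\le1}\ -f^*(q).\tag{$\mathcal D$}$$

Replacing $\Omega$ by a finite grid $\Omega_k$ gives the finite-dimensional problems

$$\inf_{\mu\in\mathcal M(\Omega_k)}\ \|\mu\|_{\mathcal M}+f(A\mu),\tag{$\mathcal P_k$}$$

$$\sup_{q\in\mathbb R^m,\ |A^*q|\le1\text{ on }\Omega_k}\ -f^*(q).\tag{$\mathcal D_k$}$$

It is a classical strategy in semi-infinite programming [12] to solve $(\mathcal D_k)$, enlarge the grid where the solution violates the constraint of $(\mathcal D)$, and repeat. Inserting a point of maximal violation amounts to a conditional gradient method [4], [8]. Under non-degeneracy assumptions, eventual linear rates for point insertion methods were proved in [3], [9], [13].

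Flinth and Weiss [11] subdivide dyadic cells instead. Their main result [11, Theorem II.2] is a linear rate for this scheme. The proof they sketch first uses a weak-$*$ convergence theorem to reach a neighborhood of the solution. It then halves that neighborhood repeatedly, using a cycle of four stability estimates. The closest complete analysis we know is due to Flinth, de Gournay and Weiss [10, Theorem 7], for a variant which selects candidate cells and subdivides the largest ones. It also passes through a generic convergence theorem and a warm-up period, and it imports inequalities from [9] to confine the later refinements.

In this note, we compare everything with one monotone quantity, the error $e_k$ in the optimal value. At every iteration with $e_k>0$, the highest peak of the dual certificate satisfies

$$\text{distance to the limiting peaks}\ \lesssim\ \sqrt{e_k}\ \lesssim\ \text{edge length of its cell}.$$

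Only boundedly many cells of each size are that close to the limiting peaks, and no cell is subdivided twice. This is the whole argument. It involves no weak-$*$ compactness, warm-up period or halving cycle. The primal iterates and the distance from the grid to the support never appear.

The ingredients have precedents, and we prove each of them below. Bounding the dual error by $\sqrt{e_k}$, and $e_k$ by the constraint violation, is familiar from conditional gradient methods; see Pieper and Walter [13]. The Taylor expansion at a peak and the local stability of peaks appear in [9, Lemma 3.5 and Proposition 3.7]. The idea of counting cells near the support comes from [10], [11]. Our contribution is the way these are combined, which makes the rest of the earlier analysis unnecessary.

## II. Main Results

A *dyadic cell* is a cube $\omega=2^{-J}(z+[0,1]^d)\subseteq\Omega$ with $z\in\mathbb Z^d$ and an integer $J\ge0$. Its edge length is $h(\omega)=2^{-J}$. The algorithm maintains a finite collection $C_k$ of dyadic cells which cover $\Omega$ and have disjoint interiors. The grid $\Omega_k$ consists of their vertices, and $C_0$ is arbitrary.

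**Refinement Rule** (from [11])

1) Let $q_k$ solve $(\mathcal D_k)$, and put $\eta_k=A^*q_k$.

2) Let $X_k$ be the set of local maximizers $x$ of $|\eta_k|$ on $\Omega$ with $|\eta_k(x)|>1$.

3) Obtain $C_{k+1}$ by replacing every cell of $C_k$ which meets $X_k$ by its $2^d$ children.

The grids are nested, so the error

$$e_k=\inf(\mathcal P_k)-\inf(\mathcal P)$$

is nonnegative and nonincreasing.

### A. The Linear Rate for Smooth Data Fidelity Terms

We work under the following assumptions.

1) The function $f:\mathbb R^m\to\mathbb R$ is convex, and its gradient exists and is $L$-Lipschitz, with $L>0$.

2) Each $a_j$ belongs to $\mathcal C^2(\Omega)$.

3) Problem $(\mathcal P)$ has a solution $\mu_*$.

4) Let $q_*$ solve $(\mathcal D)$, and put $\eta_*=A^*q_*$. The set $\xi=\{x\in\Omega:|\eta_*(x)|=1\}$ consists of $s$ points $\xi_1,\dots,\xi_s$, at each of which the Hessian of $|\eta_*|$ is negative definite.

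These are the assumptions of [11], except that $\mu_*$ need not be unique. The last one is the usual non-degeneracy condition; compare [7]. We take $s\ge1$. (If $\xi$ is empty, then $q_*$ is the unconstrained minimizer of $f^*$, so $q_k=q_*$, $e_k=0$ and $X_k=\emptyset$ for all $k$.)

We use two textbook results from convex analysis.

* *Fenchel duality* [2, Theorem 4.4.3]. Since $f$ is convex, finite and continuous, each primal problem above has the same value as its dual. These values are finite, so the dual suprema are attained.
* *Smoothness and strong convexity* [1, Theorem 18.15]. Since $\nabla f$ is $L$-Lipschitz, $f^*$ is $1/L$-strongly convex. Hence, if $p$ minimizes $f^*$ over a convex set, then $f^*(q)\ge f^*(p)+\|q-p\|_2^2/(2L)$ for all $q$ in that set.

In particular, $q_*$ and the $q_k$ exist and are unique.

**Theorem II.1.** *Under assumptions 1)–4), there are constants $B,\rho>0$ and an integer $M\ge1$ such that, for all integers $n\ge0$ and $k\ge sMn$,*

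$$e_k\le B\,4^{-n}\qquad\text{and}\qquad \operatorname{dist}(x,\xi)\le\rho\,2^{-n}\quad\text{for all }x\in X_k.$$

*If in addition $2^n\ge\rho$, then $X_k$ has at most $s$ points.*

Following [11], we say that the algorithm is in a *$\tau$-regime* from iteration $k'$ on if $\operatorname{dist}(x,\xi)\le\tau$ for all $x\in X_k$ and all $k\ge k'$. Solving for $k$ in Theorem II.1 gives the result of Flinth and Weiss in its original form.

**Corollary II.2** ([11, Theorem II.2]). *Assume 1)–4), and fix any $\bar\tau_0>0$. There are constants $C,K>0$ and an integer $N$ such that $X_k$ has at most $s$ points for $k\ge N$, and such that the following holds for every $\tau>0$. With*

$$k_\tau=s\Big(K\log\frac{\bar\tau_0}{\tau}+2^d\big\lceil\log\tau^{-1}\big\rceil\Big),$$

*the algorithm is in a $\tau$-regime from iteration $N+k_\tau$ on, and $e_k\le C\min(\tau,\tau^2)$ for $k\ge k_\tau$.*

**Remark 1.** In [11], the number $N$ comes from a qualitative convergence theorem. Here all constants, including $N$, are explicit in terms of $d$, $s$, $L$, $\|\mu_*\|_{\mathcal M}$, $\|q_*\|_2$, $e_0$, $\bar\tau_0$ and the constants $\kappa,\gamma$ below. We do not claim that they are sharp. In particular, $M$ grows at least exponentially with $d$.

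*Proof of Theorem II.1.* Choose $\kappa>0$ such that, for every $q$, the function $A^*q$, its gradient and its Hessian (in operator norm) are bounded by $\kappa\|q\|_2$ on $\Omega$. We first prove three facts, valid for every $k\ge0$.

**Fact 1.** *We have $\|q_k-q_*\|_2\le\sqrt{2Le_k}$.*

The vector $q_k$ minimizes $f^*$ over a convex set which contains $q_*$. Therefore

$$e_k=f^*(q_*)-f^*(q_k)\ge\frac1{2L}\|q_k-q_*\|_2^2.$$

In particular, $\|q_k\|_2\le R:=\|q_*\|_2+\sqrt{2Le_0}$.

**Fact 2.** *There is a constant $B>0$ with the following property. If $e_k>0$ and $x$ is a global maximizer of $|\eta_k|$, then $x\in X_k$, and $e_k\le B\,h(\omega)^2$ for every $\omega\in C_k$ containing $x$.*

By the definition of $f^*$,

$$\inf(\mathcal P_k)=-f^*(q_k)\le f(A\mu_*)-\langle q_k,A\mu_*\rangle\le f(A\mu_*)+\|\mu_*\|_{\mathcal M}\|\eta_k\|_\infty.$$

Subtracting $\inf(\mathcal P)=f(A\mu_*)+\|\mu_*\|_{\mathcal M}$ gives

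$$e_k\le\|\mu_*\|_{\mathcal M}\big(\|\eta_k\|_\infty-1\big).\tag{1}$$

Thus $|\eta_k(x)|>1$, so $x\in X_k$. Let $v$ be a vertex of $\omega$ nearest to $x$. For each coordinate $l$, either $0<x_l<1$ and $\partial_l\eta_k(x)=0$, or $x_l\in\{0,1\}$ and $v_l=x_l$. Hence $\langle\nabla\eta_k(x),v-x\rangle=0$. Since $v\in\Omega_k$, Taylor's formula yields

$$\|\eta_k\|_\infty\le|\eta_k(v)|+\frac{\kappa R}2\|v-x\|_2^2\le1+\frac{\kappa Rd}{8}h(\omega)^2.$$

By (1), any positive $B\ge\kappa Rd\|\mu_*\|_{\mathcal M}/8$ will do.

**Fact 3.** *There is a constant $D>0$ such that $\operatorname{dist}(x,\xi)\le D\sqrt{e_k}$ for all $x\in X_k$, and such that $X_k$ has at most $s$ points whenever $D\sqrt{e_k}\le1$.*

Let $\sigma_i=\eta_*(\xi_i)\in\{-1,1\}$. By assumption 4), continuity and compactness, there are $\gamma>0$ and convex, relatively open neighborhoods $U_i\subseteq\Omega$ of the $\xi_i$ such that

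$$\sigma_i\eta_*\ge\gamma\ \text{ and }\ \sigma_i\nabla^2\eta_*\preceq-2\gamma I\ \text{ on }U_i,\qquad|\eta_*|\le1-\gamma\ \text{ on }\Omega\setminus\textstyle\bigcup_iU_i.$$

Put $D=\kappa\sqrt{2Ld}/\gamma$ and $\delta=\kappa\sqrt{2Le_k}$, so that $D\sqrt{e_k}=\sqrt d\,\delta/\gamma$. If $\delta>\gamma$, this number exceeds $\operatorname{diam}\Omega=\sqrt d$, and there is nothing to prove.

Suppose that $\delta\le\gamma$. By Fact 1, the function $\eta_k-\eta_*$, its gradient and its Hessian are bounded by $\delta$. Hence $X_k\subseteq\bigcup_iU_i$, and on $U_i$ the function $|\eta_k|=\sigma_i\eta_k$ is $\gamma$-strongly concave. Each $U_i$ therefore contains at most one point $x$ of $X_k$. For such a point, first-order optimality of $x$ and of $\xi_i$ gives

$$\sigma_i\langle\nabla\eta_k(x),x-\xi_i\rangle\ \ge\ 0\ \ge\ \sigma_i\langle\nabla\eta_*(\xi_i),x-\xi_i\rangle.$$

Together with strong concavity, this implies

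$$\begin{aligned}\gamma\|x-\xi_i\|_2^2&\le\sigma_i\langle\nabla\eta_k(\xi_i)-\nabla\eta_k(x),x-\xi_i\rangle\\&\le\sigma_i\langle\nabla\eta_k(\xi_i)-\nabla\eta_*(\xi_i),x-\xi_i\rangle\le\delta\|x-\xi_i\|_2.\end{aligned}$$

So $\|x-\xi_i\|_2\le\delta/\gamma\le D\sqrt{e_k}$, which proves Fact 3.

**The count.** Put $\rho=D\sqrt B$ and $M=\lfloor2\rho+2\rfloor^d$. Call a dyadic cell $\omega$ *near* if it contains a point within distance $\rho\,h(\omega)$ of $\xi$. An interval of length $2\rho h$ meets at most $2\rho+2$ of the intervals $[zh,(z+1)h]$, $z\in\mathbb Z$. Hence there are at most $sM$ near cells of each edge length, and at most $sMn$ near cells of edge length greater than $2^{-n}$.

Suppose that $e_k>B4^{-n}$. Take a global maximizer $x$ of $|\eta_k|$ and a cell $\omega\in C_k$ containing it. By Fact 2, this cell is subdivided at iteration $k$, and $h(\omega)>2^{-n}$. It is also near, because Facts 3 and 2 give

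$$\operatorname{dist}(x,\xi)\le D\sqrt{e_k}\le\rho\,h(\omega).$$

No cell is subdivided twice, so $e_k>B4^{-n}$ holds for at most $sMn$ indices $k\ge0$. Since $(e_k)$ is nonincreasing, $e_k\le B4^{-n}$ for all $k\ge sMn$. For these $k$ we have $D\sqrt{e_k}\le\rho2^{-n}$, and Fact 3 gives both statements about $X_k$. $\square$

*Proof of Corollary II.2.* Choose an integer $n_0\ge0$ with $2^{n_0}\ge\rho\max(1,2/\bar\tau_0)$, and put

$$K=M/\log2,\qquad N=sMn_0,\qquad C=B\max(1,4/\bar\tau_0^2).$$

Theorem II.1 shows that $X_k$ has at most $s$ points for $k\ge N$. Now let $\tau\le1$, so that $k_\tau\ge sM\log_2(\bar\tau_0/\tau)$, and apply the theorem with $n=\lfloor k/(sM)\rfloor$. If $k\ge k_\tau$, then $2^{-n}\le2\tau/\bar\tau_0$, so $e_k\le C\tau^2$. If $k\ge N+k_\tau$, then $\rho2^{-n}\le2\rho2^{-n_0}\tau/\bar\tau_0\le\tau$.

For $\tau>1$, we have $e_k\le B\le C\tau$ for all $k$. The $\tau$-regime is automatic if $\tau\ge\sqrt d$. For $1<\tau<\sqrt d$, it follows from the case $\tau=1$ after increasing $N$ by $\lceil k_1-k_{\sqrt d}\rceil$. $\square$

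**Remark 2.** The generic convergence result [11, Theorem II.1] was not used above, but it also follows quickly from (1). In place of 1)–4), assume that $f:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, convex, lower semicontinuous and bounded below, that the $a_j$ are continuous, and that $A$ maps $\mathcal M(\Omega_0)$ onto $\mathbb R^m$.

Primal solutions $\mu_*$ and $\mu_k$ exist by weak-$*$ compactness, and $\|\mu_k\|_{\mathcal M}\le\inf(\mathcal P_0)-\inf f$. Surjectivity ensures Fenchel duality with dual attainment, so (1) still holds. It also bounds $(q_k)$, because $|\eta_k|\le1$ on $\Omega_0$. The $\eta_k$ are thus equicontinuous.

Whenever $\|\eta_k\|_\infty>1$, a cell containing a global maximizer is subdivided, and $|\eta_k|\le1$ at its vertices. These cells are distinct, so only finitely many of them exceed any given size. Hence $\limsup\|\eta_k\|_\infty\le1$, and $e_k\to0$ by (1). By lower semicontinuity, every weak-$*$ cluster point of the bounded sequence $(\mu_k,q_k)$ solves $(\mathcal P)$ and $(\mathcal D)$. If either solution is unique, the corresponding sequence converges.

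## III. Consequences for the Implementation

The proof of Theorem II.1 uses only two properties of the refinement rule. Cells are never merged, and whenever $\|\eta_k\|_\infty>1$, at least one cell containing a global maximizer of $|\eta_k|$ is subdivided. In the count, we simply take $\omega$ to be that cell. Under assumptions 1)–4), Theorem II.1 and Corollary II.2 therefore hold, with the same constants, for every dyadic refinement rule with these two properties.

In particular, it suffices to subdivide one cell per iteration, whereas the original analysis required subdividing all cells which meet $X_k$ [11, Remark 1]. The one-cell rule adds fewer than $3^d$ vertices per iteration. For a fixed problem satisfying 1)–4), it thus reaches $e_k\le\varepsilon$ with $|\Omega_0|+O(\log\varepsilon^{-1})$ grid points as $\varepsilon\to0$.

One still has to locate a cell containing a global maximizer. Subdividing additional cells does not affect the bound on the number of iterations, so any set of cells certified to include such a cell may be refined. Computable selections of this kind, based on upper bounds for $|\eta_k|$, are developed in [10]. The algorithm of [10] subdivides only the largest selected cells in order to control the size of the grid, and our theorem does not cover that variant.
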